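\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{df}{Definition}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\title{The Exact Budget Exponent of Adaptive Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how many entries of a similarity matrix must be observed in order to
tell whether two objects lie in the same cluster. For the two-cluster
stochastic block model with $n$ vertices, average degree $d$ and correlation
$\rho$, we prove that the optimal adaptive budget is $n^{1+\gamma+o(1)}$, where
$\gamma=\min\{1,\frac{\ln d}{2\ln(d\rho^2)}\}$, while non-adaptive sampling
needs $\Omega(n^2)$ queries. Adaptivity thus gives a polynomial saving if and
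only if $d\rho^4>1$, even though the clusters can be detected as soon as
$d\rho^2>1$. We deduce the optimal worst-case exponent for spectral clustering
of general matrices in terms of their logarithmic eigengap. The main tool is a
second moment method that remains valid under fully adaptive sampling.
\end{abstract}

\section{Introduction}

When each pairwise similarity requires a long computation, an experiment or a
human judgment, the cost of clustering is the number of similarities observed.
It is then tempting to let the answers seen so far decide which pair to query
next. Adaptive schemes of this kind were proposed by Shamir and Tishby
\cite{ST}, by Wauthier, Jojic and Jordan \cite{WJJ}, and by Fetaya, Shamir and
Ullman \cite{FSU}. They do well in experiments, but the general guarantees in
\cite{FSU} are no better than those for uniform sampling. In this work we ask
when adaptivity reduces the budget, and by how much.

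If a typical object is similar to a $1/N$ fraction of the others, finding one of
its neighbors already takes about $N$ queries. Labeling all $n$ objects
therefore leaves little room for polynomial savings. We study the cost of the
basic decision, namely whether two given objects belong together. The recovery
of all labels under adaptive sampling is studied in \cite{YP,BMOT}.

The closest results come from property testing. For bipartiteness, Bogdanov and
Trevisan \cite{BT} proved lower bounds of $\epsilon^{-2}$ non-adaptive and
$\epsilon^{-3/2}$ adaptive pair queries, and Gonen and Ron \cite{GoR} showed
that adaptivity helps on low-degree graphs. With access to adjacency lists,
counting collisions of random walks \cite{GR,CPS} tests for cluster structure in
$n^{1/2+O(\varphi)}$ queries, where $\varphi$ is the conductance between the
clusters. Chiplunkar, Kapralov, Khanna, Mousavifar and Peres \cite{CKKMP} proved
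this bound together with a lower bound of $n^{1/2+\Omega(\varphi)}$. Clustering
oracles and the dependence on the number of clusters are treated in
\cite{GKLMS,KKW}. In these works the upper and lower bounds differ by a
polynomial factor, and they do not say at which noise level the saving
disappears.

We determine the exponent in the standard random model of two clusters, for all
values of its parameters. This reveals a second threshold, strictly above the
Kesten--Stigum threshold for detection \cite{Mas,MNS1,MNS2}. Between the two,
the clusters are visible in the full matrix, but no algorithm with
$n^{2-\epsilon}$ queries can even tell that they exist. The same formula gives
the worst-case exponent for spectral clustering of general matrices, and the
exact exponent for block models given by adjacency lists.

Our algorithms are versions of known ones: collision counting \cite{GR,CKKMP}
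and the sphere comparison of Abbe and Sandon \cite{AS}, whose sufficient
conditions already include a fourth power of the second eigenvalue. The main
contribution is the proof that no adaptive algorithm does better. As in
\cite{MNS1,CKKMP}, the information comes from cycles in the observed graph.
Reaching the right exponent requires cancellation between these cycles, and an
adaptive algorithm destroys the orthogonality that usually provides it. We show
that the cancellation survives, at the price of a polylogarithmic factor on a
sparse set of edges.

\section{A General Clustering Guarantee}

A graph is a symmetric $n\times n$ matrix $W$ with entries in $[0,1]$, and a
query reveals one entry. Let $D$ be the diagonal matrix of degrees and let
$\pi(x)=D_{xx}/\sum_yD_{yy}$. We write $1=\mu_1\geq\mu_2\geq\dots$ for the
eigenvalues of $P=D^{-1}W$, and $f_1=1,f_2,\dots$ for eigenvectors that are
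orthonormal in $L^2(\pi)$. Normalized spectral clustering and diffusion maps
represent a vertex $x$ by $f_1(x),\dots,f_k(x)$.

\begin{assum}\label{aDeg}
$\min_xD_{xx}\geq n/N$, where $N\geq2$.
\end{assum}
\begin{assum}\label{aGap}
$\mu_k\geq\mu$ and $|\mu_i|\leq\nu$ for all $i>k$, where $0<\nu<\mu<1$.
\end{assum}

No upper bound on the degrees is assumed. All our results are expressed through
one function.

\begin{df}
The budget exponent of the pair $(\mu,\nu)$ is
\[
\gamma(\mu,\nu)=\min\left\{1,\ \frac{\ln(1/\nu)}{2\ln(\mu/\nu)}\right\}.
\]
It is smaller than $1$ if and only if $\mu^2>\nu$.
\end{df}

\begin{df}
For $k=2$, consider an algorithm that receives independent vertices
$s,t\sim\pi$ and guesses the sign of $f_2(s)f_2(t)$. Its clustering error is
$\E\left[|f_2(s)f_2(t)|\cdot\mathbf{1}\{\text{the guess is wrong}\}\right]$.
\end{df}

To take a \emph{step} from $x$, we repeatedly propose a uniform vertex $y$,
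query $w_{xy}$ and accept with probability $w_{xy}$. The accepted vertex has
distribution $P(x,\cdot)$, and the expected number of proposals is at most $N$.

\begin{algorithm}[!ht]
\caption{\texttt{MEET}}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} vertices $s,t$, walk length $\ell$, number of walks $m$
\STATE Run $m$ walks of $\ell$ steps from each of $s$ and $t$, ending at
$X_1,\dots,X_m$ and $Y_1,\dots,Y_m$;
\STATE Take one more step from each $X_a$ and $Y_b$, and record the numbers of
proposals $g_a$ and $g'_b$;
\STATE Let $\hat\delta$ be the average of $m^2$ independent uniform entries of $W$;
\STATE {\bfseries Return:} $\hat K=\hat\delta\,m^{-2}\sum_{a,b}g_ag'_b\,w_{X_aY_b}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
Suppose that Assumptions \ref{aDeg} and \ref{aGap} hold with $\mu^2\geq\nu$, and
let $0<\epsilon<1$. For suitable $\ell$ and $m$, Algorithm \ref{alg} makes
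$O_{k,\mu,\nu,\epsilon}(N^{1+\gamma(\mu,\nu)}\log N)$ queries in expectation.
With $T=2\ell+1$ and independent $s,t\sim\pi$, its output satisfies
\[
\E\Big(\hat K-\sum_{i\leq k}\mu_i^Tf_i(s)f_i(t)\Big)^2\leq\epsilon^2\mu^{2T}.
\]
For $k=2$, the sign of $\hat K-1$ has clustering error at most $\epsilon$.
\end{theorem}
\begin{proof}[Proof sketch]
The squares of the eigenvalues sum to at most $N$, so the unwanted eigenvectors
are negligible once $(\mu/\nu)^{4\ell}\gg N$. About $\nu^{-2\ell}$ walks make
the sampling error equally small. The proof is in Section \ref{sUpper}.
\end{proof}

In other words, the inner products of the diffusion map are estimated accurately
enough to resolve its $k$th coordinate, with a budget that does not depend on
$n$. We next show that this budget is essentially the right one.

\begin{theorem}\label{lower}
There is an absolute constant $C>1$ with the following property. Let
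$C\nu\leq\mu<1/4$, let $\epsilon>0$, and let $N$ be large. Suppose that an
algorithm has clustering error at most $1/100$ on all graphs satisfying
Assumptions \ref{aDeg} and \ref{aGap} with $k=2$. Then on one of these graphs it
makes at least $N^{1+\gamma(4\mu,\nu/C)-\epsilon}$ queries in expectation. If it
is non-adaptive, it makes $\Omega_{\mu,\nu}(N^2)$ queries.
\end{theorem}
\begin{proof}[Proof sketch]
A block model with a small constant added to every entry satisfies the
assumptions, and its second eigenvector is close to the vector of labels. The
claim then follows from Theorem \ref{main} below. The proof is in Section
\ref{sLower}.
\end{proof}

A simpler form uses the logarithmic eigengap $\theta=\ln\mu/\ln\nu$, which does
not change when $P$ is replaced by a power. For $\theta\leq1/2$ we have
$\gamma(\nu^\theta,\nu)=\frac1{2(1-\theta)}$, and $\gamma(4\nu^\theta,\nu/C)$
tends to the same value as $\nu\to0$. Hence the best exponent of $N$ that can be
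guaranteed from $\theta$ alone is exactly
\[
1+\frac{1}{2(1-\theta)}\qquad(0<\theta\leq1/2),
\]
and for $\theta\geq1/2$ no exponent below $2$ can be guaranteed. For an
individual pair $(\mu,\nu)$, the two theorems differ by constants inside the
logarithms, and we do not close this gap. In the model of the next section no
gap remains.

\section{Random Clusterable Graphs}

\begin{df}
Fix $d>1$ and $0<\rho<1$, and let $p=d/n$. In the stochastic block model the
labels $\sigma_x\in\{\pm1\}$ are independent and uniform. Given the labels, the
weights $w_{xy}\in\{0,1\}$ of distinct pairs are independent, with mean
$p(1+\rho\sigma_x\sigma_y)$. An algorithm knows $d$ and $\rho$, receives two
fixed vertices $s\neq t$, and outputs $g\in\{\pm1\}$. Its advantage is
$\E[g\sigma_s\sigma_t]$.
\end{df}

If $d\rho^2\leq1$, the advantage tends to zero even when the whole matrix is
known \cite{MNS1}. Our main theorem covers the remaining parameters.

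\begin{theorem}\label{main}
Let $d\rho^2>1$, and put
\[
\gamma=\gamma(\rho,d^{-1/2})=\min\left\{1,\ \frac{\ln d}{2\ln(d\rho^2)}\right\}.
\]
\begin{enumerate}
\item[(i)] For every $\epsilon>0$, any adaptive algorithm with at most
$n^{1+\gamma-\epsilon}$ queries has advantage $o(1)$. Moreover, its transcript
is within total variation distance $o(1)$ of its transcript on the
Erd\H{o}s--R\'enyi graph $G(n,p)$.
\item[(ii)] Some polynomial time algorithm with $n^{1+\gamma+o(1)}$ queries has
advantage bounded away from zero.
\item[(iii)] Any non-adaptive algorithm with $o(n^2)$ queries has advantage
$o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
For (ii) when $\gamma<1$, we grow spheres of radius $\ell$ around $s$ and $t$
and count the edges between them.This count carries signal once $(d\rho^2)^{2\ell}\gg n$. Part (iii) is a direct
second moment computation. Both are proved in Section \ref{sRest}, and part (i)
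is proved in Section \ref{sAdapt}.
\end{proof}

So adaptivity saves a power of $n$ if and only if $d\rho^4>1$. For example, take
$d=16$. The clusters are detectable for $\rho>1/4$, but up to $\rho=1/2$ every
scheme, including \texttt{CLUS2K} \cite{FSU}, needs $n^{2-o(1)}$ queries. At
$\rho=1/\sqrt2$ the optimal budget is $n^{5/3+o(1)}$, and the exponent tends to
$3/2$ as $\rho\to1$.

\begin{cor}
Let $d\rho^2>1$, and suppose that a query returns all the neighbors of a vertex.
Then $n^{\gamma+o(1)}$ queries are necessary and sufficient for an advantage
bounded away from zero.
\end{cor}
\begin{proof}
Such a query can be simulated by $n$ pair queries, so the lower bound follows
from (i). For $\gamma<1$, the algorithm of Section \ref{sRest} needs only the
neighbors of the $n^{\gamma+o(1)}$ vertices in its layers. For $\gamma=1$, $n$
queries reveal the whole graph.
\end{proof}

\section{Adaptive Sampling and the Second Moment}\label{sAdapt}

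We now prove Theorem \ref{main}(i). Fix $0<\epsilon<1/2$ and a deterministic
algorithm that queries distinct pairs $e_1,\dots,e_b$, where
$b\leq n^{1+\gamma-\epsilon}$. All estimates are uniform in the algorithm, so
they extend to randomized algorithms. We run the algorithm on $G(n,p)$, and write
$\E_0$ for expectation in this model. In this section and in Sections
\ref{sEnv} and \ref{sPaths}, ``with high probability'' means with probability
$1-o(1)$ in $G(n,p)$, and $n$ is large.

Let $\xi_e=\rho(w_e-p)/(1-p)$, so that $\E_0\xi_e=0$ and $\E_0\xi_e^2\leq2p$.
Given the labels, the likelihood ratio of the answers between the block model
and $G(n,p)$ is the product of $1+\xi_{uv}\sigma_u\sigma_v$ over the queried
pairs. For a set $H$ of pairs, let $\partial H$ be the set of vertices of odd
degree in $H$. At each time, and for each set $A$ of vertices, define
\begin{equation}\label{defM}
M_A=\E_\sigma\Big[\prod_{x\in A}\sigma_x\prod_{uv\text{ queried}}
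(1+\xi_{uv}\sigma_u\sigma_v)\Big]=\sum_{H:\,\partial H=A}\ \prod_{e\in H}\xi_e,
\end{equation}
where $H$ ranges over sets of pairs queried so far. Then $M_\emptyset$ is the
likelihood ratio of the transcript, and the advantage equals $\E_0[gM_{st}]$.

If the queries were fixed in advance, the terms in (\ref{defM}) would be
orthogonal, and $M_A^2$ would be controlled by the sum of their squares. An
adaptive algorithm can compute every $M_A$ and explore wherever the terms happen
to align. We show that this gains it very little.

\begin{df}
A vertex is \emph{active} if it is $s$ or $t$, or if an edge at it has been
found. A queried pair is a \emph{miss} if it is not an edge, a \emph{collision}
if it is an edge whose endpoints were both already active, and a \emph{tree
edge} otherwise. The previously inactive endpoint of a tree edge is the
\emph{child} of the other. If both were inactive, the one with the larger index
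is the child.
\end{df}

The tree edges form a rooted forest on the active vertices, and its trees never
merge. Fix any constant $c_1\in(\rho^2,1)$, and let $r=\lceil\ln^2n\rceil$ and
$\Lambda=40r$. We give each queried pair a weight $\omega_e$, as follows. A miss
gets $\Lambda p$, a collision gets $\Lambda$, and a tree edge gets $c_1$. When a
vertex becomes a child, the weights of all earlier misses at it are multiplied
by $\Lambda/c_1$. Put
\[
U_A=\sum_{H:\,\partial H=A}\ \prod_{e\in H}\omega_e .
\]

\begin{lemma}\label{envelope}
With probability at least $1-2/n$, we have $M_A^2\leq2U_A$ for all $A$ and at
all times.
\end{lemma}

This is a multilinear relative of the self-normalized martingale inequalities in
\cite{PLS}. What matters is that a tree edge has weight arbitrarily close to
$\xi_e^2=\rho^2$. Paths have logarithmic length, so losing a constant factor per
tree edge would change the exponent.

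It remains to bound a sum of nonnegative terms. The weight of a miss never
exceeds $\eta=\Lambda^3p/c_1^2$. Let $\bar\omega$ be $\eta$ on misses and equal
to $\omega$ on the other pairs. Let $\tau(u,v)$ be the sum of
$\prod_e\bar\omega_e$ over all simple paths from $u$ to $v$ in the final graph
of queried pairs.

\begin{lemma}\label{paths}
If $c_1$ is close enough to $\rho^2$, then with high probability
$\tau(s,t)=o(1)$ and $\sum_{i\leq b}\tau(e_i)\leq n^{1-\epsilon/5}$.
\end{lemma}

The two lemmas are proved in Sections \ref{sEnv} and \ref{sPaths}.

\begin{proof}[Proof of Theorem \ref{main}(i)]
A set $H$ with $\partial H=\emptyset$ is a disjoint union of cycles. A set with
$\partial H=\{u,v\}$ is the disjoint union of such a set and a path from $u$ to
$v$. Hence at all times
\[
U_{uv}\leq\tau(u,v)U_\emptyset,\qquad U_\emptyset\leq e^{\Sigma},
\]
where $\Sigma$ is the total $\bar\omega$-weight of the cycles in the final
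graph.

Let $\tau_i\leq\tau(e_i)$ be the weight of the paths between the endpoints of
$e_i$ that use only $e_1,\dots,e_{i-1}$. Grouping cycles by their last pair
gives $\Sigma=\sum_i\bar\omega_{e_i}\tau_i$. The number $\tau_i$ is known before
the $i$th answer, and the conditional mean of $\bar\omega_{e_i}$ is at most
$\eta+\Lambda p\leq2\eta$. Stop this sum just before $\sum_i\tau_i$ would exceed
$n^{1-\epsilon/5}$. The stopped sum has mean at most
$2\eta n^{1-\epsilon/5}=o(1)$, and by Lemma \ref{paths} it equals $\Sigma$ with
high probability. So $U_\emptyset\leq2$ throughout with high probability, and
Lemma \ref{envelope} then gives
\[
M_{uv}^2\leq4\tau(u,v)\quad\text{for all pairs, at all times.}
\]
In particular $M_{st}\to0$ in probability.

Next, $M_\emptyset$ is a martingale that starts at $1$. Its $i$th increment is
$\xi_{e_i}M_{e_i}$, with $M_{e_i}$ evaluated before the query. With high
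probability its conditional variances sum to at most $8pn^{1-\epsilon/5}=o(1)$.
Stopping just before this bound would be exceeded, and using Chebyshev's
inequality, we get $M_\emptyset\to1$ in probability. The total variation
distance is therefore $\E_0(M_\emptyset-1)_+=\E_0(1-M_\emptyset)_+=o(1)$. Finally
$|M_{st}|\leq M_\emptyset$, so the advantage is at most
\[
\E_0|M_{st}|\leq\E_0\min\{|M_{st}|,1\}+\E_0(M_\emptyset-1)_+=o(1).\qedhere
\]
\end{proof}

\clearpage
\appendix
\centerline{\bf\Large Supplementary Material}

\section{Proof of Theorem \ref{upper}}\label{sUpper}

Let $\delta_x=D_{xx}/n\geq1/N$, and let $\delta$ be the average of the
$\delta_x$. Put $p_j(x,y)=P^j(x,y)/\pi(y)=\sum_i\mu_i^jf_i(x)f_i(y)$. Then
$p_1(x,y)=\delta w_{xy}/(\delta_x\delta_y)$, and
\[
\sum_i\mu_i^2=\E_{x,y\sim\pi}\,p_1(x,y)^2
=\frac1{n^2}\sum_{x,y}\frac{w_{xy}^2}{\delta_x\delta_y}\leq N .
\]
Set $L=41k/(\epsilon\mu)^2$. Let $\ell$ be the least integer with
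$(\mu/\nu)^{4\ell}\geq LN$, and let $m=\lceil L\nu^{-2\ell}\rceil$. Then
$m=O(N^{\gamma(\mu,\nu)})$, and the expected number of queries is at most
$2m(\ell+1)N+2m^2$, as required.

Let $K$ be the sum over $i\leq k$ in the theorem. Let $K_0$ be the output with
$\delta$ in place of $\hat\delta$, that is, the average of the variables
$H_{ab}=\delta g_ag'_bw_{X_aY_b}$. Given $X_a=x$, the variable $g_a$ is
geometric, with mean $1/\delta_x$ and second moment at most $2/\delta_x^2$. By
reversibility,
\[
\E[K_0\mid s,t]=p_T(s,t),\qquad
\E[H_{ab}\mid s,t,X_a,g_a]=g_a\delta_{X_a}p_{\ell+1}(X_a,t).
\]
Averaging over $s,t\sim\pi$ gives $\E H_{ab}^2\leq4N$. It also bounds the mean
square of the second conditional expectation by
$2\sum_i\mu_i^{2\ell+2}\leq2(k+N\nu^{2\ell})$. Given $s$ and $t$, terms that
share no walk are independent. Since
$\E(p_T(s,t)-K)^2=\sum_{i>k}\mu_i^{2T}\leq N\nu^{4\ell}$, we get
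\[
\E(K_0-K)^2\leq N\nu^{4\ell}+\frac{4N}{m^2}+\frac{4(k+N\nu^{2\ell})}{m}
\leq9N\nu^{4\ell}+\frac{4k\nu^{2\ell}}{L}\leq\frac{13k\mu^{4\ell}}{L},
\]
where the last step uses $\nu\leq\mu^2$. As $\E K^2\leq k$, this implies
$\E K_0^2\leq28k$.

The ratio $\hat\delta/\delta$ is independent of everything else. It has mean $1$
and variance at most $N/m^2\leq\mu^{4\ell}/L$. Hence
$\E(\hat K-K)^2\leq41k\mu^{4\ell}/L=\epsilon^2\mu^{2T}$.

If $k=2$ then $K-1=\mu_2^Tf_2(s)f_2(t)$. A wrong guess therefore implies
$\mu^T|f_2(s)f_2(t)|\leq|\hat K-K|$, which gives the last claim. \qed

\section{Proof of Lemma \ref{envelope}}\label{sEnv}

Let $R_A=M_A^2/U_A$. If $U_A=0$ then $M_A=0$, and we set $R_A=0$. Fix a constant
$\kappa$ with $\max\{1/2,\rho^2/c_1\}<\kappa<1$. Condition on the past, let $e$
be the next query, and use primes for the values after it. Fix $A$ and let
$B=A\triangle e$. We will show that
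\begin{equation}\label{step}
\E_0(R_A')^r\leq(1+\kappa^r)R_A^r+\kappa^rR_B^r .
\end{equation}
This suffices. The map $A\mapsto B$ is a bijection, so the sum $S=\sum_AR_A^r$
satisfies $\E_0S'\leq(1+2\kappa^r)S$. Initially $S=1$, and
$(1+2\kappa^r)^{n^2}\leq2$. By the maximal inequality for nonnegative
supermartingales, $S\leq n$ at all times with probability at least $1-2/n$. In
that case $R_A\leq n^{1/r}\leq2$ for all $A$.

We turn to (\ref{step}). In all cases $M_A'=M_A+\xi_eM_B$. If $e$ is a miss,
then $|\xi_e|\leq2p$ and $U_A'=U_A+\Lambda pU_B$. If $e$ has an inactive
endpoint, let $v$ be the one that would become the child. Call $A$
\emph{special} if $v$ exists and $v\in A$. This is decided before the answer is
seen. If $e$ turns out to be an edge, then $\xi_e=\rho$ and
\[
U_A'\geq\begin{cases}\Lambda U_A+c_1U_B&\text{if $A$ is special,}\\
U_A+\Lambda U_B&\text{otherwise.}\end{cases}
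\]
This is clear for a collision. For a tree edge, exactly one of $A$ and $B$
contains $v$. Every $H$ with $v\in\partial H$ contains an earlier miss at $v$,
so the corresponding sum is multiplied by at least $\Lambda/c_1$.

The inequality $\frac{(x+y)^2}{X+Y}\leq\frac{x^2}X+\frac{y^2}Y$ now gives
\begin{equation}\label{three}
R_A'\leq\begin{cases}
R_A+4pR_B/\Lambda&\text{for a miss,}\\
R_A+R_B/\Lambda&\text{for an edge, if $A$ is not special,}\\
R_A/\Lambda+\rho^2R_B/c_1\leq\kappa\max\{R_A,R_B\}&\text{for an edge, if $A$ is special.}
\end{cases}
\end{equation}

\emph{Case 1: $R_B>4R_A$.} Each line of (\ref{three}) is at most $\kappa R_B$,
so (\ref{step}) holds.

\emph{Case 2: $R_B\leq4R_A$ and $A$ is special.} By (\ref{three}),
\[
\E_0(R_A')^r\leq(1-p)(1+16p/\Lambda)^rR_A^r+\kappa^r(R_A^r+R_B^r),
\]
and $(1-p)(1+16p/\Lambda)^r\leq(1-p)e^p\leq1$.

\emph{Case 3: $R_B\leq4R_A$ and $A$ is not special.} If $R_A=0$ then
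$M_A=M_B=0$, and there is nothing to prove. Otherwise let $x=M_B/M_A$, so that
$U_B/U_A\geq x^2/4$. Let $\omega=\Lambda$ if $e$ is an edge and
$\omega=\Lambda p$ if it is a miss. Then
\[
\frac{R_A'}{R_A}\leq\frac{(1+\xi_ex)^2}{1+\omega x^2/4}.
\]
If $|x|\leq1/(2r)$, we use $e^z\leq1+z+z^2$ for $|z|\leq1$ to get
$\E_0(1+\xi_ex)^{2r}\leq1+8r^2px^2$. The $r$th power of the denominator is
always at least $1+10r^2px^2$, so $\E_0(R'_A)^r\leq R_A^r$. If $|x|>1/(2r)$, we
use $|\xi_e|\leq\min\{1,2\omega/\Lambda\}$ to get
\[
(1+\xi_ex)^2\leq1+(4r+1)|\xi_e|x^2\leq1+\omega x^2/4,
\]
so $R'_A\leq R_A$ for either answer. This proves (\ref{step}). \qed

\section{Proof of Lemma \ref{paths}}\label{sPaths}

We will use the matrix Freedman inequality.

\begin{theorem}[\cite{Tr}]\label{freedman}
Let $X_1,\dots,X_b$ be a martingale difference sequence of symmetric $n\times n$
matrices with $\lambda_{\max}(X_i)\leq L$. For $a,v>0$, the probability that
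both $\lambda_{\max}(\sum_iX_i)\geq a$ and
$\|\sum_i\E[X_i^2\mid\text{past}]\|\leq v$ is at most
$n\exp\big(-\frac{a^2/2}{v+La/3}\big)$.
\end{theorem}

Let $\beta^*=\min\{1,4\ln(1/\rho)/\ln d\}$, so that $\gamma=1/(2-\beta^*)$. Fix
$0<\beta<\beta^*$ with $\beta\geq\beta^*-\epsilon/4$, and put
$m=n^{\gamma-\epsilon/2}$. Since $\rho^2d^{\beta/2}<1$, we can choose constants
$\rho^2<c_1<c_2<1$ and $\bar d>d$ such that
\begin{equation}\label{params}
c_2\bar d^{\,\beta/2}<1,\qquad m^{2-\beta}\leq n^{1-\epsilon/4}.
\end{equation}
Below, $\tilde O$ hides powers of $\ln n$.

\paragraph{Size and growth.} With high probability, the graph of found edges
satisfies at all times:
\begin{enumerate}
\item[(a)] there are at most $m$ active vertices;
\item[(b)] for all $j$, every ball of radius $j$ has at most $K\bar d^{\,j}$
vertices, where $K=O(\ln n)$.
\end{enumerate}
Indeed, the expected number of found edges is $pb=o(m)$, which gives (a). For
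(b), let $Z_j$ be the size of the sphere of radius $j$ around a fixed vertex of
$G(n,p)$. For $0\leq z\leq z_0$, where $z_0>0$ is a small constant,
\[
\E_0[e^{zZ_{j+1}}\mid Z_j]\leq e^{d(e^z-1)Z_j}\leq e^{\bar dzZ_j}.
\]
By induction $\E_0\exp(z_0Z_j/\bar d^{\,j})\leq e^{z_0}$. Markov's inequality and
a union bound over vertices and radii give (b).

We halt the algorithm as soon as (a) or (b) fails. With high probability this
changes nothing, and every query is now made while both hold.

\paragraph{The forest.} For an active $x$, define $\phi_x\in\mathbb{R}^n$ by
$\phi_x(z)=c_2^j$ if $z$ is the $j$th ancestor of $x$ for some $j\geq0$, and
$\phi_x(z)=0$ otherwise. This vector is fixed once $x$ is active, and
$\|\phi_x\|=O(1)$. If $x$ and $y$ are joined by a forest path of length $j$,
their lowest common ancestor shows that
\begin{equation}\label{gram}
c_2^j\leq\phi_x^T\phi_y .
\end{equation}
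Let $\Phi$ be the matrix with rows $\phi_x^T$. Then $\Phi=\sum_jc_2^jP_j$, where
the $0/1$ matrix $P_j$ marks the $j$th ancestor of each vertex. The matrix
$P_j^TP_j$ is diagonal, and its entries count descendants. So
$\|P_j\|^2\leq\min\{m,K\bar d^{\,j}\}\leq Km^{1-\beta}\bar d^{\,\beta j}$, and
(\ref{params}) gives
\begin{equation}\label{phi}
m\|\Phi\|^2=\tilde O(m^{2-\beta})=\tilde O(n^{1-\epsilon/4}).
\end{equation}

\paragraph{The collisions.} Summing over all collisions $uv$, define
\[
B=\sum(\phi_u\phi_v^T+\phi_v\phi_u^T),\qquad
Y=\sum(\phi_u\phi_u^T+\phi_v\phi_v^T),
\]
so that $-Y\preceq B\preceq Y$. Each query adds to $Y$ a positive semidefinite
matrix of norm $O(1)$. Each pair of active vertices is queried at most once, and
is an edge with probability $p$. Hence the conditional means of the increments
sum to at most $pm\,\Phi^T\Phi$, with $\Phi$ taken just before the last query.
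This matrix has norm $o(1)$ by (\ref{phi}), and so does the sum of the
conditional variances. By Theorem \ref{freedman}, with high probability
\begin{equation}\label{normB}
\|B\|\leq\|Y\|\leq\ln^2n .
\end{equation}

We also need collisions to be far apart. Call a simple path \emph{real} if it
contains no miss, and let $R=\lceil\sqrt{\ln n}\,\rceil$.

\begin{lemma}\label{sparse}
There is a constant $J$ such that, with high probability, every real path with
at most $R$ edges contains fewer than $J$ collisions.
\end{lemma}
\begin{proof}
Say that every collision is of order $1$. A collision is also of order $j+1$ if,
just before it is found, one of its endpoints is within distance $R$ of a
collision of order $j$ in the graph of found edges. Let $N_j$ be the number of
collisions of order $j$. Whether a query would create a collision of order $j+1$
is known before its answer. By (a) and (b) there are at most
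$2K\bar d^{\,R}mN_j$ such queries. Therefore
\[
\E_0N_{j+1}\leq2K\bar d^{\,R}pm\,\E_0N_j\leq n^{-\epsilon/3}\,\E_0N_j .
\]
Since $\E_0N_1\leq dn$, with high probability there is no collision of order
$j_0=\lceil3/\epsilon\rceil+2$.

We claim that a real path with at most $R$ edges and at least $2^{j-1}$
collisions contains a collision of order $j$. This is clear for $j=1$. Suppose
that the path has at least $2^j$ collisions, and let $e$ be the last of them to
be found. One side of $e$ has at least $2^{j-1}$ collisions, and hence one of
order $j$, say $e'$. The part of the path between $e$ and $e'$ consists of
earlier collisions and of forest paths between vertices that were active before
$e$ was found. Such forest paths were already present, because they consist of
edges leading to ancestors of their endpoints. So $e$ is of order $j+1$. We may
therefore take $J=2^{j_0-1}$.
\end{proof}

From now on assume (a), (b), (\ref{normB}) and the conclusion of Lemma
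\ref{sparse}. Assume also that $s$ and $t$ are at distance more than $R$ in
$G(n,p)$, which fails with probability $O(d^R/n)=o(1)$.

\paragraph{Real paths.} Let $\tau^*(x,y)$ be the total weight of the real paths
from $x$ to $y$, with $\tau^*(x,x)=1$. Consider a real path with $k$ collisions
and $f$ tree edges. Cutting it into pieces of $R$ edges gives
$k\leq J+J(k+f)/R$, and so $k\leq2J+2Jf/R$. Put $\Lambda_1=2\Lambda\ln^2n$ and
$c_3=\sqrt{c_1/c_2}<1$. Since $\Lambda_1^{2J/R}\to1$, the weight of the path is
\[
\Lambda^kc_1^f\leq(2\ln^2n)^{-k}\Lambda_1^{2J}\big(c_1\Lambda_1^{2J/R}\big)^f
\leq\Lambda_1^{2J}\,c_3^f\,(2\ln^2n)^{-k}c_2^f .
\]
A real path between given endpoints is determined by its sequence of oriented
collisions. By (\ref{gram}), the sum of $c_2^f$ over the real paths from $x$ to
$y$ with $k$ collisions is at most $\phi_x^TB^k\phi_y$. Thus, for active $x$ and
$y$,
\[
\tau^*(x,y)\leq\Lambda_1^{2J}\phi_x^T\Gamma\phi_y,\qquad
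\Gamma=\sum_{k\geq0}\Big(\frac{B}{2\ln^2n}\Big)^k,\qquad\|\Gamma\|\leq2 .
\]
Every real path from $s$ to $t$ has $f\geq R-J$. Keeping the factor $c_3^f$, we
get $\tau^*(s,t)=\tilde O(c_3^R)=o(1)$.

Let $h(x)=\sum_y\tau^*(x,y)$, which equals $1$ for inactive $x$, and let $\chi$
be the sum of $h$ over the active vertices. We have
$\|\sum_x\phi_x\|^2\leq m\|\Phi\|^2$. So (\ref{phi}) gives
\begin{equation}\label{chi}
\chi=\tilde O(n^{1-\epsilon/4}),\qquad\max_xh(x)^2=\tilde O(n^{1-\epsilon/4}).
\end{equation}

\paragraph{Misses.} Let $E$ be the symmetric matrix with entry $\eta$ on each
miss and zero elsewhere. Its rows have norm at most $\eta\sqrt n$. Since
$\eta=\tilde O(1/n)$ and $b\leq n^{2-\epsilon}$, we have
$\|E\|\leq\eta\sqrt{2b}\leq1/2$. So the nontrivial paths of misses between any
two vertices have total weight at most
\[
\eta+\sum_{j\geq2}\eta^2n\|E\|^{j-2}\leq\zeta,\qquad\text{where }
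\zeta=\eta+2\eta^2n=\tilde O(1/n).
\]
A general path alternates between real paths and maximal runs of misses. The
first and last real paths may be trivial, and the others have active endpoints.
As $\zeta\chi=o(1)$,
\[
\tau(u,v)\leq\tau^*(u,v)+h(u)h(v)\sum_{j\geq1}\zeta^j\chi^{j-1}
\leq\tau^*(u,v)+2\zeta h(u)h(v).
\]
By (\ref{chi}) this gives $\tau(s,t)=o(1)$. Splitting the queried pairs by their
number of active endpoints, it also gives
\[
\sum_i\tau(e_i)\leq\chi+2\zeta(\chi^2+n\chi+b)=\tilde O(n^{1-\epsilon/4})
\leq n^{1-\epsilon/5}.
\]
This proves Lemma \ref{paths}. \qed

\section{Proof of Theorem \ref{main}, Parts (ii) and (iii)}\label{sRest}

\paragraph{Part (ii).} Suppose first that $\gamma=1$, and read the whole matrix.
For $d\rho^2>1$, the polynomial time algorithms of \cite{Mas,MNS2} output labels
$\hat\sigma$ with $|\langle\hat\sigma,\sigma\rangle|\geq cn$ with probability
$1-o(1)$, for a constant $c>0$. If we apply one of them after randomly permuting
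the vertices, then $\hat\sigma_s\hat\sigma_t$ has advantage at least $c^2-o(1)$.

Now let $\gamma<1$, that is, $d\rho^4>1$. Let $\ell$ be the least integer with
$(d\rho^2)^{2\ell}\geq n\ln^5n$, so that $d^\ell=n^{\gamma+o(1)}$. Start from
$A_0=\{s\}$ and $A_0'=\{t\}$, and build the layers
$A_1,A_1',\dots,A_\ell,A_\ell'$ in this order. Call a vertex fresh if it is not
yet in a layer. To build $A_{j+1}$, query all pairs between $A_j$ and the fresh
vertices, and take the fresh vertices with a neighbor in $A_j$. Build $A'_{j+1}$
from $A'_j$ in the same way. If a layer of index $j$ has more than $d^j\ln^2n$
vertices, abort and guess. Finally, query all pairs between $A_\ell$ and
$A'_\ell$, none of which has been queried before, and compute
\[
Z=\frac1{p\rho(d\rho)^{2\ell}}\sum_{x\in A_\ell,\,y\in A'_\ell}(w_{xy}-p).
\]
The total number of queries is $n^{1+\gamma+o(1)}$.

Condition on labels with $|\sum_x\sigma_x|\leq n^{2/3}$, an event of probability
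$1-o(1)$. Expected degrees are then at most $d(1+n^{-1/3})$, so
$\E|A_j|\leq2d^j$. Hence we abort with probability $O(\ell/\ln^2n)=o(1)$. Let
$S_j=\sum_{x\in A_j}\sigma_x$ and $z_j=S_j/(d\rho)^j$, and define $z_j'$
likewise. Given the layers, $Z$ has mean $z_\ell z'_\ell$ and variance
$O(n\ln^4n/(d\rho^2)^{2\ell})=o(1)$. It remains to find the limit of
$z_\ell z'_\ell$.

Write $1-p(1\pm\rho)=e^{-a\mp a'}$, where $a=p(1+O(p))$ and
$a'=p\rho(1+O(p))$. A fresh vertex with label $\pm1$ joins $A_{j+1}$ with
probability
\[
q_\pm=1-e^{-a|A_j|\mp a'S_j}\leq2p|A_j|,
\]
independently of the others. Put $\alpha=d^\ell\ln^3n/n=n^{-\Omega(1)}$. Before
an abort there are $n(1-O(\alpha))$ fresh vertices, and
$q_+-q_-=2p\rho S_j(1+O(\alpha))$. If $\Delta$ is the sum of the fresh labels,
then
\[
\E[S_{j+1}\mid\text{past}]=d\rho S_j(1+O(\alpha))+O(p|A_j||\Delta|).
\]
Stop the process at an abort, or when some $|z_i|$ or $|z'_i|$ exceeds $\ln n$.
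Until then $|\Delta|\leq n^{2/3}+O((d\rho)^j\ln n)$. Since
$\rho^{-j}\leq d^{\ell/4}\leq n^{1/4}$, the conditional mean of $z_{j+1}-z_j$ is
\[
O(\alpha\ln n+\rho^{-j}n^{-1/3}\ln^2n)=n^{-\Omega(1)}.
\]
Its expected conditional variance is at most
$\E|A_{j+1}|/(d\rho)^{2j+2}\leq2(d\rho^2)^{-j-1}$, which is summable. By Doob's
inequality, the process is stopped with probability $o(1)$. Moreover
$z_\ell-z_j\to0$ in probability when first $n\to\infty$ and then $j\to\infty$.
The same holds for $z'$.

For fixed $j$, the first $j$ layers converge in law to two independent
Galton--Watson trees with Poisson$(d)$ offspring, in which a child keeps the
label of its parent with probability $(1+\rho)/2$. On such a tree,
$\sigma_sz_j$ is a martingale with mean $1$. By the same variance bound, it
converges in $L^2$ to a variable $X$ with mean $1$. Hence $\sigma_s\sigma_tZ$
converges in law to $XX'$, where $X'$ is an independent copy of $X$.

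Let $\psi$ be truncation to $[-L,L]$, where the constant $L$ is so large that
$\E\psi(XX')\geq1/2$. Output a random sign with mean $\psi(Z)/L$. Its advantage
is at least $1/(2L)-o(1)$.

\paragraph{Part (iii).} It suffices to consider a fixed set of $b=o(n^2)$ pairs.
The terms in (\ref{defM}) are then orthogonal, so
$\E_0M_A^2=\sum_{\partial H=A}\eta_0^{|H|}$, where $\eta_0=\E_0\xi_e^2\leq2p$.
Let $E$ have entry $\eta_0$ on each queried pair, so that
$\|E\|_F=\eta_0\sqrt{2b}=o(1)$. The cycles have total weight at most
$\sum_{j\geq3}\|E\|_F^j=o(1)$. As in Section \ref{sPaths}, the paths from $s$ to
$t$ have total weight at most $\eta_0+2\eta_0^2n=o(1)$. Decomposing $H$ into a
path and cycles gives $\E_0M_{st}^2=o(1)$, so the advantage is $o(1)$. \qed

\section{Proof of Theorem \ref{lower}}\label{sLower}

For a matrix $W$ with degree matrix $D$, write
$\mathcal{N}(W)=D^{-1/2}WD^{-1/2}$. We use the concentration of regularized
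Laplacians.

\begin{theorem}[\cite{LLV}]\label{llv}
Let $A$ be the adjacency matrix of a graph with independent edges, each of
probability at most $d_0/n$. Let $\lambda>0$ and
$A_\lambda=A+\frac\lambda n\mathbf{1}\mathbf{1}^T$. For $a\geq1$, with
probability at least $1-e^{-a}$,
\[
\|\mathcal{N}(A_\lambda)-\mathcal{N}(\E A_\lambda)\|
\leq C_0a^2\lambda^{-1/2}(1+d_0/\lambda)^{5/2},
\]
where $C_0$ is an absolute constant.
\end{theorem}

Let $A$ be the block model with $\rho=4\mu$, $d=(C/\nu)^2$ and
$n=\lfloor dN/2\rfloor$. Then $d\rho^2>1$, and the exponent in Theorem
\ref{main} is $\gamma(4\mu,\nu/C)$. Put $W=(A+p\mathbf{1}\mathbf{1}^T)/2$. A
query to $W$ is equivalent to a query to $A$. All degrees of $W$ are at least
$d/2$, so Assumption \ref{aDeg} holds.

With probability $1-o(1)$ the labels satisfy $|\sum_x\sigma_x|\leq n^{2/3}$. In
that case $\mathcal{N}(\E[W\mid\sigma])$ is within $o(1)$ in norm of
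$\frac1n(\mathbf{1}\mathbf{1}^T+2\mu\sigma\sigma^T)$. Apply Theorem \ref{llv}
with $\lambda=d$, $d_0=2d$ and $a=5$. If $C$ is large, then with probability at
least $0.99$ we have $\sum_xD_{xx}\leq2dn$ and
\[
\Big\|\mathcal{N}(W)-\frac1n(\mathbf{1}\mathbf{1}^T+2\mu\sigma\sigma^T)\Big\|
\leq\nu/2 .
\]
Work on this event, with labels balanced as above. Then $\pi(x)\geq1/(4n)$ for
all $x$. By Weyl's inequality, $\mu_2\geq2\mu-\nu\geq\mu$ and $|\mu_i|\leq\nu$
for $i\geq3$, which is Assumption \ref{aGap}.

By the sin-theta theorem, the unit vector $u(x)=\sqrt{\pi(x)}f_2(x)$ satisfies
$\|u-\sigma/\sqrt n\|=O(\nu/\mu)\leq1/20$, after a choice of sign. Call $x$ good
if $\sigma_xu(x)\geq1/(2\sqrt n)$. At least $99\%$ of the vertices are good. At
a good vertex, $f_2(x)$ has the sign of $\sigma_x$, and
$\pi(x)|f_2(x)|\geq1/(4n)$.

Now run the given algorithm on a uniformly random pair $s,t$. Since its
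clustering error is at most $0.01$, the probability that $s$ and $t$ are good
and the guess differs from $\sigma_s\sigma_t$ is at most $0.16$. If its expected
budget under $\pi\times\pi$ is at most $b$ on every admissible graph, then its
expected budget here is at most $16b$. Halt it after $1600b$ queries.

The resulting algorithm errs with probability at most
$0.01+0.02+0.16+0.01=0.2$. It therefore has advantage at least $1/2$ for some
fixed pair $s\neq t$, and it is non-adaptive if the original algorithm is. As
$n=\Theta(N)$, both claims follow from parts (i) and (iii) of Theorem
\ref{main}. \qed

\end{document}
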